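\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rop}{R^{\mathrm{op}}_{\mathrm{ZD}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Upper Bound to Zero-Delay Rate Distortion via Shared Poisson Codebooks for Arbitrary Vector Sources under Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-delay variable-length coding of an $\R^p$-valued source under an average mean squared error (MSE) constraint, with randomness shared by the encoder and the decoder. For Gaussian autoregressive (AR) sources, Stavrou, {\O}stergaard, Charalambous and Derpich showed that the optimal rate exceeds the nonanticipative rate distortion function (NRDF) $\Rna(D)$ by at most $0.255p+1$ bits. We prove that for every source with finite NRDF, whatever its law and memory, the excess is at most $\log_2(1+\Rna(D)-R(2D))+2.53$ bits, where $R$ is the classical rate distortion function (RDF). We then show that the excess is at most $\log_2(1+0.8p)+2.53$ bits at every distortion level. For a linear state-space source, $p$ can be replaced by the rank of the noise input matrix. For Gaussian sources the logarithms can be halved, with $2.96$ in place of $2.53$. Examples show that the coefficients of the logarithms cannot be reduced. The code has no delay, but its rate is analyzed by conditioning on the whole reproduction sequence, including its future, and by resampling the source from the resulting posterior.
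\end{abstract}

\section{Introduction}

A zero-delay code must deliver a reproduction of each source sample before the next sample arrives. The least rate $\Rop(D)$ of such codes at distortion $D$ is rarely known. It is usually compared with the NRDF $\Rna(D)$ of Gorbunov and Pinsker \cite{gp}, a lower bound given by a convex problem. The value of this comparison depends on the size of the gap $\Rop(D)-\Rna(D)$.

One group of bounds on the gap comes from lattice quantization. For $p$-dimensional Gaussian AR(1) sources that are stable or stabilizable, Stavrou, {\O}stergaard, Charalambous and Derpich \cite[Theorem 1]{socd} combined a Kalman filter with dithered quantizers and obtained
\begin{equation}
\Rop(D)\le \Rna(D)+\frac p2\log\frac{\pi e}{6}+1. \label{eq:old}
\end{equation}
Related bounds appear in \cite{do,tanaka}, and \cite{soc} replaces $p$ by the number of active dimensions. For arbitrary sources, universal quantization \cite{zf} gives a gap of at most $0.755p+1$. Kostina and Hassibi \cite{kh} reach a gap of order $\log p$ in the high-resolution limit, for linear systems whose noise has a smooth density.

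A second group comes from channel simulation \cite{leg}. Atay, Chandrasekaran and Kostina \cite{ack} simulate a test channel one stage at a time. For general sources on a horizon $n$ they obtain the gap $\log(\Rna+3.4)+2+1/n$. Li \cite{li} has since found the optimal constant in the underlying one-shot lemma. These gaps grow without bound as the rate grows. The variance bound in \cite{li}, applied stage by stage, gives $\frac12\log p+O(1)$ for Gaussian sources. For a general source with memory, however, the best bound that we know of has order $\min\{p,\log(2+\Rna(D))\}$.

In this paper we replace the rate inside the logarithm by the increment $\Rna(D)-R(2D)$, where $R$ is the classical RDF (Theorem~\ref{th:main}). The setting is MSE distortion with shared randomness, and the only assumption on the source is that its NRDF is finite. We then bound the gap by $\log p+O(1)$ at all rates. For linear sources the bound becomes $\log(1+q)+O(1)$, where $q$ is the rank of the noise input matrix (Theorem~\ref{th:dim}). The logarithms are halved for Gaussian sources, and their coefficients are optimal (Theorem~\ref{th:conv}).

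The difficulty caused by memory is that a good test channel may convey, at time $t$, information that is needed only much later. The distortion at time $t$ then says little about the cost of simulating stage $t$ by itself. We therefore bound the cost of all stages together, in terms of the fluctuations that remain once the future reproductions are known. A second sample of the source, drawn from its posterior, relates these fluctuations to $R(2D)$.

\paragraph*{Notation} We write $X^n=(X_1,\dots,X_n)$ and $u_+=\max\{u,0\}$. The norm is Euclidean, $I_p$ is the identity matrix, $h$ is differential entropy, and $\gamma=0.5772\ldots$ is Euler's constant. The logarithm $\log$ has base two, and information is in bits unless nats are specified.

\section{Problem Statement}

The source $X=(X_1,X_2,\dots)$ is any random process in $\R^p$. Some results refer to a representation
\begin{equation}
X_{t+1}=AX_t+BW_t,\qquad q\triangleq\operatorname{rank}B. \label{eq:lin}
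\end{equation}
Unless we say otherwise, nothing is assumed about $A$ or about the joint law of $X_1,W_1,W_2,\dots$. In particular, every source has the form \eqref{eq:lin} with $A=0$, $B=I_p$ and $q=p$. A source is \emph{Gaussian} if every $X^n$ is a Gaussian vector.

The encoder and the decoder share a random element $S$ that is independent of $X$. It plays the role of the dither in \cite{socd}; see also \cite{cth}. At time $t$ the encoder maps $(S,X^t)$ to a binary word $Z_t$ of length $l_t$. This word belongs to a prefix-free set determined by $(S,Z^{t-1})$. The decoder maps $(S,Z^t)$ to $Y_t\in\R^p$. Put
\[
L_n\triangleq\frac1n\sum_{t=1}^n\E\,l_t,\qquad d_n\triangleq\frac1n\sum_{t=1}^n\E\|X_t-Y_t\|^2 .
\]
For $D>0$, the operational zero-delay RDF is the infimum over all such codes
\[
\Rop(D)\triangleq\inf\Big\{\limsup_{n\to\infty}L_n:\ \limsup_{n\to\infty}d_n\le D\Big\}.
\]

\section{Preliminaries}

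A \emph{test channel} is a process $Y$ in $\R^p$ such that, for every $t$, $Y^t$ and $X$ are conditionally independent given $X^t$. Equivalently, $Y$ is generated from $X$ by kernels $P_t(dy_t|x^t,y^{t-1})$. We put $i_n\triangleq I(X^n;Y^n)/n$ and define $d_n$ as above.

\begin{definition}[NRDF and classical RDF]
(1) The NRDF is the infimum over all test channels
\[
\Rna(D)\triangleq\inf\Big\{\limsup_{n\to\infty}i_n:\ \limsup_{n\to\infty}d_n\le D\Big\}.
\]
(2) Let $R_n(D)$ be the infimum of $I(X^n;\hat X^n)/n$ subject to $\E\|X^n-\hat X^n\|^2\le nD$, with no causality constraint. Then
\[
R(D)\triangleq\lim_{D'\downarrow D}\ \liminf_{n\to\infty}R_n(D').
\]
\end{definition}

In (1) the infimum is outside the limit, as it is in the operational problem. The proof of \eqref{eq:old} in \cite{socd} also takes this order and identifies the result, for the sources considered there, with the limit of the finite-horizon NRDFs. Finite horizons are covered in Remark~\ref{rem:ext}. If $R_n$ converges to a finite function, that function is convex, hence continuous, and equals $R$.

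The output of any code is a test channel. Moreover,
\[
nL_n\ge\sum_{t=1}^nH(Z_t|Z^{t-1},S)\ge I(X^n;Y^n|S)=I(X^n;Y^n,S)\ge ni_n .
\]
This gives the known lower bound
\begin{equation}
\Rna(D)\le\Rop(D). \label{eq:lower}
\end{equation}

\section{Sequential Realization Scheme via Poisson Codebooks}

Fix a test channel with $i_n$ and $d_n$ finite for all $n$. Let $Q_t(dy_t|y^{t-1})$ be the conditional law of $Y_t$ given $Y^{t-1}$. Since the information is finite, $P_t$ has a jointly measurable density $r_t(x^t,y^t)$ with respect to $Q_t$ outside a null set of pairs $(x^t,y^{t-1})$. On that null set we put $r_t=1$. The information densities $\imath_t\triangleq\ln r_t(X^t,Y^t)$ are integrable and satisfy, in nats,
\begin{equation}
\E\,\imath_t=I(X^n;Y_t|Y^{t-1}),\qquad t\le n. \label{eq:chain}
\end{equation}
We realize the test channel by using the Poisson functional representation of Li and El Gamal \cite{leg} at each time.

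\paragraph*{Shared randomness} Let $S=(S_1,S_2,\dots)$ have independent entries $S_t=(U_{t,k},\tau_{t,k})_{k\ge1}$. The $\tau_{t,k}$ are the arrival times of a unit-rate Poisson process, and the $U_{t,k}$ are independent uniform marks in $[0,1]$. Choose a measurable $\psi_t$ such that $\psi_t(y^{t-1},U)$ has law $Q_t(\cdot|y^{t-1})$ when $U$ is uniform. Both ends form the candidates $\bar Y_{t,k}=\psi_t(Y^{t-1},U_{t,k})$.

\paragraph*{Encoder and decoder} The encoder selects
\begin{equation}
K_t=\arg\min_k\ \frac{\tau_{t,k}}{r_t(X^t,Y^{t-1},\bar Y_{t,k})}, \label{eq:select}
\end{equation}
and the decoder outputs $Y_t=\bar Y_{t,K_t}$.

\paragraph*{Entropy coding} The index is sent with $l_t=\lfloor-\log\mathbb P(K_t|K^{t-1},S^t)\rfloor+1$ bits. These lengths satisfy Kraft's inequality and do not depend on any horizon. Since $(S_{t+1},S_{t+2},\dots)$ is independent of $(K^t,S^t)$,
\begin{equation}
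nL_n\le n+\sum_{t=1}^nH(K_t|K^{t-1},S^t)=n+H(K^n|S^n). \label{eq:length}
\end{equation}

The right side of \eqref{eq:length} is a joint entropy, so we may bound it with a probability assignment that is not causal.

\begin{lemma}[Conditioning on the future]\label{lem:future}
The scheme reproduces the joint law of the test channel. Let $\xi_1,\xi_2,\dots$ be independent unit exponential variables, independent of $(X,Y)$, and put $\Theta_t=\imath_t+\ln\xi_t$. Then, in nats,
\begin{equation}
H(K^n|S^n)\le I(X^n;Y^n)+\sum_{t=1}^n\big[h(\Theta_t|Y^n)-\gamma\big]. \label{eq:future}
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:future}. \end{proof}

For $n=1$ this is the bound of Li \cite[Theorem 8]{li}, and our proof extends the cross-entropy argument of Flamich, Hill, Alajaji and Linder \cite[Theorem 5]{fhal}. Applying the one-shot bound stage by stage would give $h(\Theta_t|Y^t)$ in \eqref{eq:future}. The next lemma needs the conditioning on all of $Y^n$.

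\begin{lemma}[Posterior resampling]\label{lem:replica}
For every $n$ there are $\delta_1,\dots,\delta_n\ge0$ such that, in nats,
\begin{align}
\frac1n\sum_{t=1}^n\delta_t&\le i_n-R_n(2d_n), \label{eq:sumdelta}\\
h(\Theta_t|Y^n)&\le 2+\ln(\delta_t+\ln2). \label{eq:hgen}
\end{align}
If $(X^n,Y^n)$ is jointly Gaussian, then also
\begin{equation}
h(\Theta_t|Y^n)\le\tfrac12\ln\big(2\pi e(4\delta_t+\pi^2/6)\big). \label{eq:hgauss}
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:replica}. \end{proof}

Define the increasing concave functions
\[
\phi(\delta)\triangleq\log(1+\delta)+2.53,\qquad \phi_G(\delta)\triangleq\tfrac12\log(1+\delta)+2.96 .
\]

\begin{proposition}[Rate of the scheme]\label{prop}
For every $n$, we have $i_n\ge R_n(2d_n)$ and
\[
L_n\le i_n+\phi\big(i_n-R_n(2d_n)\big).
\]
If $(X,Y)$ is jointly Gaussian, the same holds with $\phi_G$ in place of $\phi$.
\end{proposition}
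\begin{proof}
Combine \eqref{eq:length}--\eqref{eq:hgen}, apply Jensen's inequality to the average over $t$, and convert to bits. The additive constant is $1+\log\ln2+(2-\gamma)\log e<2.53$. In the Gaussian case use \eqref{eq:hgauss} and $\pi^2/6<4\ln2$. The constant is then $1+\frac12\log(8\pi e\ln2)-\gamma\log e<2.96$.
\end{proof}

\section{Upper Bound to the Zero-Delay RDF}

\subsection{Bounds for arbitrary sources}

\begin{theorem}[Upper bound]\label{th:main}
Let $X$ be any source in $\R^p$, and let $D>0$ satisfy $\Rna(D)<\infty$. Then $\Delta(D)\triangleq\Rna(D)-R(2D)$ is nonnegative, and
\begin{equation}
\Rna(D)\le\Rop(D)\le\Rna(D)+\log\big(1+\Delta(D)\big)+2.53. \label{eq:main}
\end{equation}
If the source is Gaussian, then also
\begin{equation}
\Rop(D)\le\Rna(D)+\tfrac12\log\big(1+\Delta(D)\big)+2.96. \label{eq:mainG}
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

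For an unstable source, the rate needed just to keep the error bounded does not contribute to the gap.

\begin{corollary}[Unstable sources]\label{cor}
In \eqref{eq:lin}, let $X_1$ and all $W_t$ have finite second moments. Let $X_1$ be independent of $(W_t)_{t\ge1}$ and have finite differential entropy. Put $\Lambda=\sum_j(\log|\lambda_j(A)|)_+$, summing over the eigenvalues of $A$. Then Theorem~\ref{th:main} remains true with $\Rna(D)-\Lambda$ in place of $\Delta(D)$.
\end{corollary}
\begin{proof}
It suffices to show $R\ge\Lambda$, which is the usual data-rate argument \cite{ne}. Suppose that $A$ has $u\ge1$ eigenvalues outside the unit disc. Choose $P\in\R^{u\times p}$ with orthonormal rows such that $PA=A_uP$, where $A_u$ has those eigenvalues. Then $h(PX_n)\ge h(PX_1)+(n-1)\Lambda$. If $\E\|X^n-\hat X^n\|^2\le nD'$, then $h(PX_n|\hat X^n)\le\frac u2\log(2\pi enD'/u)$. Hence $R_n(D')\ge\Lambda-O(n^{-1}\log n)$ for every $D'>0$.
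\end{proof}

The next theorem removes all dependence of the gap on the rate.

\begin{theorem}[Dimension bound]\label{th:dim}
Let $X$ satisfy \eqref{eq:lin}, with any $A$ and any driving process, and let $D>0$ satisfy $\Rna(D)<\infty$. Then
\begin{equation}
\Rop(D)\le\Rna(D)+\log(1+0.8q)+2.53. \label{eq:dim}
\end{equation}
If the source is Gaussian, then also
\begin{equation}
\Rop(D)\le\Rna(D)+\tfrac12\log(1+0.8q)+2.96. \label{eq:dimG}
\end{equation}
One may always take $q=p$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:dim}. \end{proof}

Thus the gap per dimension tends to zero as $p\to\infty$, uniformly over sources and distortion levels. The order of an AR source plays no role. A linear source with a single noise input has a gap below $3.38$ bits, for every state dimension and every noise law.

\begin{remark}[Relations to existing results]
(1) For the sources of \cite{socd} with $q=p$, bound \eqref{eq:dimG} is smaller than \eqref{eq:old} when $p\ge15$. The distribution-free bound \eqref{eq:dim} is smaller than \eqref{eq:old} when $p\ge23$, and it improves on the gap $0.755p+1$ of \cite{zf} when $p\ge6$. In lower dimensions the dithered bounds remain better, and their codes are far simpler.

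(2) The method of \cite{ack}, combined with \cite[Theorem 8]{li}, gives the gap $\log(\Rna(D)+4)+1.24$. It also covers control problems and general costs, which we do not treat. Our code satisfies that bound too, because $h(\Theta_t|Y^n)\le h(\Theta_t|Y^t)$. The gap in \eqref{eq:main} never exceeds it by more than $1.29$ bits. The gap in \eqref{eq:dim} is smaller by an unbounded amount as the rate grows.

(3) For Gaussian sources, the order $\frac12\log p$ already follows from \cite[Theorems 6 and 8]{li}. The contribution of \eqref{eq:mainG} and \eqref{eq:dimG} is that $\Delta(D)$ and $q$ take the place of $p$. Example~\ref{ex} shows that the gain can be unbounded.
\end{remark}

\begin{remark}[Finite horizons]\label{rem:ext}
Fix a horizon $n$ and apply Proposition~\ref{prop} to a nearly optimal test channel for that horizon. This gives Theorem~\ref{th:main} with all three rate functions replaced by their horizon-$n$ versions. Inequality \eqref{eq:add} below, with $m=n$ and $D'=D$, then gives Theorem~\ref{th:dim} for that horizon, with $q+(p-q)/n$ in place of $q$.
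\end{remark}

\begin{example}\label{ex}
Let $X_{t+1}=2X_t+W_t$, where $X_1,W_1,W_2,\dots$ are independent $N(0,I_p)$ vectors. Then $\Lambda=p$ and $\Rna(D)=\frac p2\log(4+p/D)$ \cite{socd,soc}. For $D\ge p^2$ we have $\Rna(D)-\Lambda\le\frac18\log e$. Corollary~\ref{cor} therefore bounds the gap by $3.1$ bits in every dimension.

By comparison, \eqref{eq:old} gives about $0.255p+1$ bits and \cite{ack} gives more than $\log p$ bits. The stage-by-stage variance bound of \cite{li} gives $\frac12\log p+O(1)$ bits. Indeed, in steady state each coordinate of the optimal innovations channel has squared correlation $\varrho^2\ge3/4$, so $\E\Var(\imath_t|Y^t)=p(\varrho^2-\varrho^4/2)\ge3p/8$.
\end{example}

\subsection{Tightness}

\begin{theorem}[Converse]\label{th:conv}
There is an absolute constant $C$ such that the following hold for every $p$.

(1) Some i.i.d.\ source in $\R^p$ with finite variance has $\Rop(D)-\Rna(D)\ge\log p-C$ at some $D>0$.

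(2) The i.i.d.\ $N(0,I_p)$ source has $\Rop(D)-\Rna(D)\ge\frac12\log p-C$ at $D=p/2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

Theorems~\ref{th:dim} and~\ref{th:conv} show that the largest gap over all sources in $\R^p$, with arbitrary memory, is $\log p+O(1)$. For i.i.d.\ sources, \eqref{eq:add} with $m=1$ gives $\Delta(D)\le0.8p$. Hence the coefficients of the logarithms in Theorem~\ref{th:main} are optimal as well.

Part (2) is the familiar half-logarithmic redundancy of block quantization (cf.\ \cite{zyw}) and is included for completeness. Part (1) spreads the information density over a long interval, as do the examples for channel simulation in \cite{leg,li}. Here the example must also withstand arbitrary reproduction points in $\R^p$.

\section{Conclusions and Future Directions}

Under MSE and with shared randomness, the NRDF determines the zero-delay rate of any source in $\R^p$ to within $\log p+O(1)$ bits, and this is the best possible guarantee up to the additive constant. The gap is also controlled by the increment $\Rna(D)-R(2D)$ and, for linear sources, by the number of noise inputs.

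We have not determined the best additive constants. The codes use infinite codebooks and unbounded memory, and we do not know whether the same gap can be attained with moderate complexity.

\appendices

\section{Proof of Lemma~\ref{lem:future}}\label{app:future}

We work in nats. Condition on $X$ and $S^{t-1}$. The points $(\bar Y_{t,k},\tau_{t,k})$ form a Poisson process with intensity $Q_t\otimes\mathrm{Leb}$. Discard the points where $r_t=0$, and divide the second coordinate of the others by $r_t$. By the mapping theorem \cite{lp}, the result is a Poisson process with intensity $P_t\otimes\mathrm{Leb}$. So the minimizer in \eqref{eq:select} exists and is unique almost surely, and the corresponding point $(Y_t,\xi_t)$ has law $P_t\otimes\mathrm{Exp}(1)$.

By induction on $t$, the pair $(X,Y)$ has the prescribed law, and the $\xi_t$ are i.i.d.\ and independent of $(X,Y)$. With this choice of $\xi_t$,
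\[
\ln\tau_{t,K_t}=\imath_t+\ln\xi_t=\Theta_t .
\]

Let $f_t(\cdot|y^n)$ be the conditional density of $\Theta_t$ given $Y^n=y^n$. It is bounded by the maximum of the density of $\ln\xi_t$, and $\Theta_t$ is integrable, so $h(\Theta_t|Y^n)$ is finite. Given $S^n$, every index sequence $k^n$ determines a sequence $y^n(k^n)$ through $y_t=\psi_t(y^{t-1},U_{t,k_t})$. Define
\[
w(k^n)=\prod_{t=1}^n\frac{f_t\big(\ln\tau_{t,k_t}\,\big|\,y^n(k^n)\big)}{\tau_{t,k_t}} .
\]
Campbell's formula \cite{lp} states that $\E\sum_kg(U_{t,k},\tau_{t,k})=\int_0^1\!\int_0^\infty g(u,\tau)\,d\tau\,du$ for measurable $g\ge0$. Applying it in turn to the independent processes $S_n,\dots,S_1$ gives
\[
\E\sum_{k^n}w(k^n)=\int\Big[\prod_{t=1}^n\int_0^\infty f_t(\ln\tau|y^n)\frac{d\tau}{\tau}\Big]\prod_{t=1}^nQ_t(dy_t|y^{t-1})=1 .
\]

Let $\pi(k^n)=\mathbb P(K^n=k^n|S^n)$. The last display implies $\E[w(K^n)/\pi(K^n)]\le1$. Since $-\ln\pi\le-\ln w+w/\pi-1$, we obtain
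\[
H(K^n|S^n)\le\E[-\ln w(K^n)]=\sum_{t=1}^n\big[\E\,\Theta_t+h(\Theta_t|Y^n)\big].
\]
Now \eqref{eq:future} follows from \eqref{eq:chain} and $\E\ln\xi_t=-\gamma$. \qed

\section{Proof of Lemma~\ref{lem:replica}}\label{app:replica}

We work in nats and abbreviate $X=X^n$ and $Y=Y^n$. Draw $X'$ from the conditional law of $X$ given $Y$, conditionally independently of $X$. The law of $(X,X',Y)$ is unchanged when $X$ and $X'$ are exchanged. Define
\[
\delta_t=I(X;Y_t|X',Y^{t-1}).
\]

\emph{Proof of \eqref{eq:sumdelta}.} The chain rule and the Markov chain $X-Y-X'$ give
\begin{equation}
\sum_{t=1}^n\delta_t=I(X;Y|X')=I(X;Y)-I(X;X'). \label{eq:id}
\end{equation}
Given $Y$, the errors $X-Y$ and $X'-Y$ are i.i.d. Therefore
\[
\E\|X-X'\|^2=2\E\|X-Y\|^2-2\E\big\|\E[X-Y|Y]\big\|^2\le2nd_n .
\]
This is the well-known factor of two for posterior sampling; see, e.g., \cite{bm}. Hence $I(X;X')\ge nR_n(2d_n)$, and \eqref{eq:sumdelta} follows from \eqref{eq:id}.

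\emph{Proof of \eqref{eq:hgen}.} By \eqref{eq:id}, $I(X,X';Y)\le2I(X;Y)<\infty$. So the law of $Y_t$ given $(X,X',Y^{t-1})$ has a density with respect to $Q_t(\cdot|Y^{t-1})$. Let $\rho$ be its value at $Y_t$, and put
\[
r=r_t(X^t,Y^t),\qquad r'=r_t(X'^{\,t},Y^t).
\]
All three variables are positive almost surely and have integrable logarithms. By \eqref{eq:chain},
\[
\E\ln\frac{\rho}{r'}=I(X,X';Y_t|Y^{t-1})-I(X';Y_t|Y^{t-1})=\delta_t .
\]
Conditioning on $(X,X',Y^{t-1})$ and using $\int r_t\,dQ_t=1$ gives $\E[r/\rho]\le1$ and $\E[r'/\rho]\le1$. By Jensen's inequality,
\begin{equation}
\E\ln\Big(1+\frac r{r'}\Big)=\E\ln\frac{r+r'}{\rho}+\E\ln\frac{\rho}{r'}\le\ln2+\delta_t. \label{eq:soft}
\end{equation}

Let $\Theta_t'=\ln r'+\ln\xi'$, where $\xi'$ is a new independent unit exponential variable. Given $Y$, the variables $\Theta_t$ and $\Theta_t'$ are i.i.d. Since $\mathbb P(\ln\xi_t-\ln\xi'>s)=1/(1+e^s)$, we have $\E(u+\ln\xi_t-\ln\xi')_+=\ln(1+e^u)$ for every real $u$. Thus \eqref{eq:soft} says that
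\begin{equation}
\E(\Theta_t-\Theta_t')_+\le\delta_t+\ln2. \label{eq:gini}
\end{equation}

Now let $\Theta,\Theta'$ be any i.i.d.\ integrable variables with bounded density $f$ and distribution function $F$. Then $\E(\Theta-\Theta')_+=\int F(1-F)$. Also $\E\ln[F(\Theta)(1-F(\Theta))]=-2$, because $F(\Theta)$ is uniform. Hence
\[
h(\Theta)=2+\E\ln\frac{F(\Theta)(1-F(\Theta))}{f(\Theta)}\le2+\ln\E(\Theta-\Theta')_+ .
\]
This is the maximum-entropy property of the logistic law \cite{hosking}. Apply it conditionally on $Y$, average using Jensen's inequality, and insert \eqref{eq:gini}. The result is \eqref{eq:hgen}.

\emph{Proof of \eqref{eq:hgauss}.} In this case $(X,X',Y)$ is jointly Gaussian. The variable $\ln(\rho/r')$ is the conditional information density of $X$ and $Y_t$ given $(X',Y^{t-1})$. Let $\varrho_j<1$ be the corresponding conditional canonical correlations. They do not depend on the conditioning value, and $\delta_t=-\frac12\sum_j\ln(1-\varrho_j^2)$. In canonical coordinates,
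\[
\ln\frac{\rho}{r'}=\delta_t+\sum_j\frac{\varrho_j}{2}\big(N_j^2-\tilde N_j^2\big),
\]
where $N_j$ and $\tilde N_j$ are the normalized sum and difference of the $j$th canonical pair. These are independent standard normal variables. So $\ln(\rho/r')$ has variance $\sum_j\varrho_j^2\le2\delta_t$.

By symmetry, $\ln(\rho/r)$ has the same mean and variance. The triangle inequality in $L^2$ gives $\E(\ln r-\ln r')^2\le8\delta_t$. Since $\Var(\ln\xi_t)=\pi^2/6$,
\[
\E\Var(\Theta_t|Y)=\tfrac12\E(\ln r-\ln r')^2+\frac{\pi^2}6\le4\delta_t+\frac{\pi^2}6 .
\]
The Gaussian maximum-entropy bound and Jensen's inequality give \eqref{eq:hgauss}. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The lower bound is \eqref{eq:lower}. Fix $\epsilon>0$ and a test channel with
\begin{equation}
\limsup_n i_n\le\Rna(D)+\epsilon,\qquad\limsup_n d_n\le D. \label{eq:near}
\end{equation}
All $i_n$ and $d_n$ are finite, because $ni_n$ and $nd_n$ are nondecreasing. Let $D'>D$. For large $n$ we have $R_n(2D')\le R_n(2d_n)\le i_n$. Proposition~\ref{prop} therefore gives
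\[
\Rop(D)\le\Rna(D)+\epsilon+\phi\Big(\Rna(D)+\epsilon-\liminf_nR_n(2D')\Big),
\]
where the argument of $\phi$ is nonnegative. Letting $D'\downarrow D$ and $\epsilon\downarrow0$ proves $\Delta(D)\ge0$ and \eqref{eq:main}.

For a Gaussian source we recall the standard reduction to Gaussian test channels. Let $(X,\tilde Y)$ be the Gaussian process with the same means and covariances as $(X,Y)$. The distortions are unchanged. For $n>t$, the residual $X^n-\E[X^n|X^t]$ is affine in $X^n$ and independent of $X^t$. By nonanticipation it is independent of $(X^t,Y^t)$. It is therefore uncorrelated with $(X^t,\tilde Y^t)$, and so independent of it. Thus $\tilde Y$ is a test channel.

Let $\hat X$ be the best affine estimate of $X^n$ from $Y^n$. Taking entropies on the affine support of $X^n$, we have $h(X^n|Y^n)\le h(X^n-\hat X)\le h(X^n|\tilde Y^n)$. So $\tilde Y$ also satisfies \eqref{eq:near}. Repeating the argument above with $\phi_G$ proves \eqref{eq:mainG}. \qed

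\section{Proof of Theorem~\ref{th:dim}}\label{app:dim}

\emph{Step 1: an additive test channel.} We adapt the additive-noise comparison of \cite{zf} to the space of trajectories. Fix $m\ge1$. Every block of $m$ consecutive source samples lies in
\[
\mathcal V=\{x^m\in\R^{mp}:\ x_{s+1}-Ax_s\in\operatorname{range}B\ \text{ for }s<m\},
\]
which has dimension $k=p+(m-1)q$. Let $N$ be independent of $X$, with i.i.d.\ blocks of length $m$. Each block is a centered isotropic Gaussian vector in $\mathcal V$ with variance $mD/k$ per dimension. Since $N$ is independent of $X$, the process $Y^*=X+N$ is a test channel, even though $N$ is correlated in time. We mark its quantities with a star. We have $d_n^*=D$ when $m$ divides $n$, and $d_n^*\to D$.

Let $n=jm$ and $D'\ge D$. Take any $\hat X^n$ with $\E\|X^n-\hat X^n\|^2\le2nD'$, and realize $(X^n,\hat X^n)$ independently of $N$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^j$. With entropies taken in $\mathcal V^j$,
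\begin{align*}
I(X^n;Y^{*n})&\le I(X^n;\hat X^n)+I(X^n;Y^{*n}|\hat X^n)\\
&\le I(X^n;\hat X^n)+h\big(\Pi(X^n-\hat X^n)+N^n\big)-h(N^n)\\
&\le I(X^n;\hat X^n)+\frac{jk}2\log\frac{2nD'+nD}{nD}.
\end{align*}
The last step is the Gaussian maximum-entropy bound in dimension $jk$. Taking the infimum over $\hat X^n$ gives
\begin{equation}
i_n^*\le R_n(2D')+a,\qquad a\triangleq\frac{k}{2m}\log\Big(1+\frac{2D'}{D}\Big). \label{eq:add}
\end{equation}

\emph{Step 2: mixing two codes.} For a nonstationary source $R_n$ may oscillate with $n$, so \eqref{eq:add} need not bound $\Delta(D)$. We handle this by mixing.

Fix $D'>D$ and a test channel $Y$ satisfying \eqref{eq:near}. Let $n$ be a large multiple of $m$, and put $b_n=i_n-R_n(2D')\ge0$. By Proposition~\ref{prop} and \eqref{eq:add}, the codes that realize $Y$ and $Y^*$ have rates at most
\[
i_n+\phi(b_n)\qquad\text{and}\qquad i_n-(b_n-a)+\phi(a),
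\]
respectively. A shared coin, tossed once, selects the second code with probability $\theta=\phi'(a)/(1+\phi'(a))$ and the first code otherwise. The mixture meets the distortion constraint. By concavity, $\phi(b_n)\le\phi(a)+\phi'(a)(b_n-a)$. The rate of the mixture thus satisfies
\[
L_n\le i_n+\phi(a)+(b_n-a)\big[(1-\theta)\phi'(a)-\theta\big]=i_n+\phi(a).
\]

Since $nL_n$ is nondecreasing, $\limsup L_n$ may be computed along multiples of $m$. Hence $\Rop(D)\le\Rna(D)+\epsilon+\phi(a)$. Let $\epsilon\downarrow0$, $D'\downarrow D$ and $m\to\infty$. Then $a\to\frac q2\log3\le0.8q$, which proves \eqref{eq:dim}.

If the source is Gaussian, then $(X,Y^*)$ is jointly Gaussian, and $(X,Y)$ may be taken jointly Gaussian by Appendix~\ref{app:main}. The same argument with $\phi_G$ proves \eqref{eq:dimG}. \qed

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

By \eqref{eq:lower} we may assume $p\ge4$. Below, $C_1,C_2,\dots$ are absolute constants.

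\emph{Step 1: a criterion.} This step is a tilted-information converse in the style of \cite{kont}. Let the source be i.i.d.\ with law $\mu$. Suppose that a memoryless test channel has distortion $D$ and information density, in nats,
\begin{equation}
\ell(x,y)=\zeta(x)-\lambda\|x-y\|^2, \label{eq:ell}
\end{equation}
where $\lambda>0$ and $\zeta$ is $\mu$-integrable. Then $\Rna(D)\ln2\le\int\zeta\,d\mu-\lambda D$. Use \eqref{eq:ell} to define $\ell$ for all $y\in\R^p$. The \emph{tilted law} of $\ell(\cdot,y)$ is the measure
\[
T\mapsto\int e^{\ell(x,y)}\,\mathbf 1\{\ell(x,y)\in T\}\,\mu(dx)
\]
on $\R$. If it has a density bounded by $\beta$, then
\begin{equation}
\mu\{x:\ell(x,y)\ge s\}\le\beta e^{-s}\quad\text{for all }s\in\R. \label{eq:tail}
\end{equation}

Assume that \eqref{eq:tail} holds for every $y\in\R^p$, and consider any code. Given $(S,X^{t-1})$, the sample $X_t$ has law $\mu$, and each available codeword $z$ has a fixed reproduction. The union bound and Kraft's inequality give
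\[
\mathbb P\big(\ell(X_t,Y_t)-l_t\ln2\ge s\,\big|\,S,X^{t-1}\big)\le\sum_z\beta e^{-s}2^{-|z|}\le\beta e^{-s}.
\]
Integrating this tail from $s=\ln\beta$ yields $\E[\ell(X_t,Y_t)-l_t\ln2]\le\ln(e\beta)$. So $L_n\ln2\ge\int\zeta\,d\mu-\lambda d_n-\ln(e\beta)$, and therefore
\begin{equation}
\Rop(D)-\Rna(D)\ge-\log(e\beta). \label{eq:crit}
\end{equation}

\emph{Step 2: a Gaussian block.} Let $m\ge2$ and $G\sim N(0,\lambda^{-1}I_m)$. Use the test channel $G=Y+N$, where $Y$ and $N$ are independent $N(0,(2\lambda)^{-1}I_m)$ vectors. Its distortion is $m/(2\lambda)$, and its information density is
\[
\ell_G(g,y)=\frac m2\ln2+\frac\lambda2\|g\|^2-\lambda\|g-y\|^2=\frac m2\ln2+\lambda\|y\|^2-\frac\lambda2\|g-2y\|^2 .
\]
Multiplying the law of $G$ by $e^{\ell_G(\cdot,y)}$ gives $N(y,(2\lambda)^{-1}I_m)$. So the tilted law of $\ell_G$ is that of a constant minus one quarter of a noncentral $\chi^2_m$ variable.

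A noncentral $\chi^2_m$ law is a mixture of the central laws $\chi^2_{m+2i}$, $i\ge0$. By Stirling's formula, the tilted law is thus a mixture of unimodal densities, each bounded by $C_1/\sqrt m$. Taking $m=p$ and $\lambda=1$ in \eqref{eq:crit} proves part (2).

\emph{Step 3: two scalar laws with one test channel.} For $b\in\{1,2\}$, let $c_b>0$ solve $b\,c_b\tanh c_b=2\lambda$. Let $Y$ be uniform on $\{\pm1\}$. Given $Y$, draw $b$ independent signs $\sigma_i$ with $\mathbb P(\sigma_i=s|Y)=e^{c_bsY}/(2\cosh c_b)$. Let $\mu_b$ be the law of $V=\frac{c_b}{2\lambda}\sum_i\sigma_i$, and let $\kappa_b=I(V;Y)$ in nats.

For both values of $b$, we have $\mathbb P(Y=y|V=v)=e^{2\lambda vy}/(2\cosh2\lambda v)$. The information density is therefore the restriction to $y=\pm1$ of
\[
\ell_0(v,y)=\lambda v^2+\lambda-\ln\cosh(2\lambda v)-\lambda(v-y)^2 .
\]

We claim that $\kappa_1>\kappa_2$ for large $\lambda$. Since $c_1\ge2\lambda$, the channel for $b=1$ is binary symmetric with crossover probability at most $e^{-4\lambda}$. So $\ln2-\kappa_1=O(\lambda e^{-4\lambda})$. For $b=2$ we have $c_2\le\lambda+1$, and the value $V=0$ leaves $Y$ uniform. So
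\[
\ln2-\kappa_2\ge\frac{\ln2}{2\cosh^2c_2}\ge\frac{\ln2}{2}\,e^{-2\lambda-2}.
\]
This proves the claim. Fix such a $\lambda$, and fix $M>1$ such that $[-M,M]$ contains both supports.

Put $F_b(\eta,y)=\ln\int e^{(1+\eta)\ell_0(v,y)}\mu_b(dv)$. This function is smooth, and it is even in $y$. Direct summation gives
\[
F_b(0,y)=\lambda(1-y^2)+b\ln\frac{\cosh(c_by)}{\cosh c_b},\qquad\partial_\eta F_b(0,\pm1)=\kappa_b .
\]
Because $\tanh(c_by)/y$ is strictly decreasing for $y>0$, the function $F_b(0,\cdot)$ attains its maximum $0$ only at $\pm1$. Its second derivative there is $bc_b(c_b/\cosh^2c_b-\tanh c_b)<0$.

Write $\omega=\big||y|-1\big|$. By compactness and Taylor's theorem, there is $\alpha>0$ such that, for $|\eta|\le1$ and $|y|\le M$,
\begin{equation}
F_b(\eta,y)\le-\alpha\omega^2+\eta\kappa_b+C_2(|\eta|\omega+\eta^2)\le\eta\kappa_b+C_3\eta^2. \label{eq:mgf}
\end{equation}

\emph{Step 4: the source.} Let $m=\lfloor p/2\rfloor$, and let $J$ be uniform on $\{1,\dots,m\}$. Given $J$, let $V_1,\dots,V_m$ be independent, the first $J$ with law $\mu_1$ and the rest with law $\mu_2$. One source sample is $(V_1,\dots,V_m,G)$, with $G$ an independent block as in Step 2. If $p$ is odd we append a zero coordinate, which changes neither rate function.

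Apply the channel of Step 3 to each $V_i$ and the channel of Step 2 to $G$. The discrete outputs are uniform on $\{\pm1\}^m$ for every value of $J$. Hence the information density is $\ell_V+\ell_G$, where $\ell_V=\sum_i\ell_0(V_i,y_i)$, and it has the form \eqref{eq:ell}. Clipping $y_i$ to $[-M,M]$ cannot decrease $\ell_V$. It therefore suffices to verify \eqref{eq:tail} when $|y_i|\le M$ for all $i\le m$.

Put $s_j=j\kappa_1+(m-j)\kappa_2$. Using \eqref{eq:mgf} with $\eta=\pm m^{-1/2}$, we get
\[
\E\big[e^{\ell_V+|\ell_V-s_j|/\sqrt m}\,\big|\,J=j\big]\le2e^{C_3}.
\]
Let $\nu$ be the tilted law of $\ell_V$. The $s_j$ form an arithmetic progression with a fixed nonzero step. So every interval $T$ of length $\sqrt m$ satisfies
\[
\nu(T)\le\frac{2e^{C_3}}m\sum_{j=1}^me^{-\operatorname{dist}(s_j,T)/\sqrt m}\le\frac{C_4}{\sqrt m}.
\]
Consequently an interval of any length $|T|$ has $\nu(T)\le C_4m^{-1/2}(1+|T|m^{-1/2})$.

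Let $f$ be one of the unimodal densities from Step 2. Its superlevel sets are intervals, so
\[
\int f(s-u)\,\nu(du)=\int_0^{\|f\|_\infty}\nu\{u:f(s-u)>v\}\,dv\le\frac{C_4}{\sqrt m}\Big(\|f\|_\infty+\frac1{\sqrt m}\Big)\le\frac{C_5}m .
\]
The two blocks are independent, so the tilted law of $\ell_V+\ell_G$ is the convolution of their tilted laws. Its density is therefore at most $C_5/m$. Thus \eqref{eq:tail} holds with $\beta=C_5/m$, and \eqref{eq:crit} proves part (1). \qed

\end{document}
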